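# Deterministic Mechanisms for Correlated Valuations: Revenue Maximization When Full Surplus Extraction Fails

Claude

*Autonomous unpublished manuscript*

With independent valuations, the optimal way to sell one item is deterministic. With enough correlation to extract the full surplus, it is deterministic again. Albert, Conitzer, Lopomo and Stone asked whether the same holds between these extremes. We show that it fails as badly as possible. With an affiliated signal that takes three values, deterministic mechanisms can lose a factor linear in the number of bidder types, which is also the worst-case loss from ignoring the signal. We then identify the causes and prove what replaces Myerson's theorem. If the seller never pays the bidder and allocates before seeing the signal, a price that is concave in the bidder's belief earns $1/e$ of the optimal revenue for every distribution, and $1/e$ is best possible. If she still never pays the bidder but may allocate after seeing the signal, a deterministic mechanism earns a constant fraction for every affiliated distribution. Without affiliation no constant is possible. We also prove versions of both guarantees for any number of bidders. All benchmarks are Bayesian incentive compatible and interim individually rational, and no regularity is assumed.

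*Key words:* mechanism design; revenue maximization; correlated valuations; deterministic mechanisms; affiliation

## 1. Introduction

Many sales are settled on terms that depend on more than the buyer's own bid. Mineral leases carry royalties, acquisitions carry earn-outs, and in an auction each bidder's payment can depend on the other bids. When this outside information is correlated with the buyer's valuation, the seller can use it to charge different buyers different expected prices.

Two extremes are well understood. If the information is independent of the valuation, a posted price is optimal (Myerson 1981). If it is rich enough, the seller can collect the entire surplus (Crémer and McLean 1985, 1988). Albert et al. (2022) located the boundary of the second case for one bidder and an external signal: full extraction is possible exactly when the valuation is a concave function of the bidder's belief about the signal. With a coarse signal and many types, this condition is demanding. They left open whether the optimal mechanism is deterministic when it fails, and whether Myerson's virtual valuations extend to that case.

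Our primary contribution is a classification of when deterministic mechanisms are approximately optimal. It turns on three things: whether the seller may pay the bidder, whether the allocation may depend on the signal, and whether the signal is affiliated with the valuation. The table gives the worst-case ratio of optimal revenue to the best deterministic revenue in the same model.

| | Allocation before the signal | Allocation after an affiliated signal | Allocation after an arbitrary signal |
|---|---|---|---|
| Seller may pay the bidder | linear in the number of types (Theorem 3) | linear (Theorem 3) | linear (Theorem 3) |
| Seller never pays the bidder | exactly $e$ (Theorems 1, 2) | at most 42 (Theorem 6) | unbounded (Theorem 5) |

The first row answers the question of Albert et al. in their own model. The loss remains linear if any fixed number of allocation probabilities is allowed, and it remains unbounded for a binary affiliated signal. Hence no definition of virtual valuation can make the rule "sell exactly when it is positive" approximately optimal.

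The second row shows that simple mechanisms return once subsidies are excluded. In particular, the concave functions that characterize full extraction also determine the optimal revenue, up to a factor of $e$, however far the distribution is from permitting full extraction. These guarantees come from rounding procedures that preserve a constant share of every type's payment.

As an additional contribution, we carry both procedures to auctions. For affiliated bidders, a second-price auction with bid caps and contingent entry fees approximates every subsidy-free auction in which winning depends only on a bidder's own bid and the highest rival bid. For independent bidders whose signals arrive after the sale, sequential concave prices approximate the optimal subsidy-free auction within a factor of about 4.3.

### 1.1. Related Work

Riordan and Sappington (1988) study payments that depend on a signal observed after the allocation. Bose and Zhao (2007) solve special cases of that model in which full extraction may fail. Demougin and Garvie (1991) and Robert (1991) show that limited liability can obstruct full extraction.

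Known approximation results for correlated auctions mostly use a weaker benchmark. Under dominant strategies and ex-post individual rationality, the deterministic lookahead auction earns half of the optimum (Ronen 2001; see also Dobzinski et al. 2011), and determinism is free for two bidders (Papadimitriou and Pierrakos 2011). Fu et al. (2018) obtain constant factors against Bayesian mechanisms under regularity, but keep ex-post individual rationality. Interim individual rationality can raise revenue by an unbounded factor (Feldman and Lavi 2021). We know of no earlier constant-factor guarantee against the Bayesian, interim benchmark for the classes of distributions considered here.

We borrow several ideas. Randomization is unboundedly valuable when selling several goods (Briest et al. 2015, Hart and Nisan 2019), and a concealed signal makes one good resemble several (Daskalakis et al. 2016). Theorem 5 adapts the Hart–Nisan construction along those lines. Theorems 3 and 4 have a different source, since the superior mechanisms there allocate without using the signal. The nested menus behind Theorem 4 were suggested by the FedEx problem (Fiat et al. 2016). Integrating over scaled prices, as in Theorem 1, resembles an argument of Chawla et al. (2019). Theorem 7 uses Ronen's device of charging part of the revenue to the second-highest value. Theorem 8 ends with the threshold argument for prophet inequalities (Samuel-Cahn 1984, Kleinberg and Weinberg 2012).

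### 1.2. Outline of Paper

Section 2 sets up the model. Section 3 proves the factor $e$. Section 4 shows that it fails when either of its hypotheses is dropped. Section 5 treats affiliated signals, Section 6 treats many bidders, and Section 7 lists open questions.

## 2. Preliminaries

A seller has one item, which she values at zero. A risk-neutral bidder has a type $\theta$ in a finite ordered set $\Theta$ and a value $v_\theta>0$ that is nondecreasing in $\theta$. A verifiable signal $\omega$ lies in a finite ordered set $\Omega$. The pair $(\theta,\omega)$ has a known distribution $\pi$, and $q_\theta=\pi(\cdot\mid\theta)$ is the bidder's belief. Beliefs may have zero entries.

An *offer* is a pair $(p,x)\in[0,1]^\Omega\times\mathbb R^\Omega$ giving the allocation probability and the payment for each signal. We call $x$ a *lottery*. A bidder with value $v$ and belief $q$ gets utility $v\langle p,q\rangle-\langle x,q\rangle$ from the offer.

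**Definition 1 (Mechanism).** A *mechanism* assigns to each type an offer $(p_\theta,x_\theta)$ that he weakly prefers to every other type's offer and to the null offer $(0,0)$. We write $u_\theta$ for his utility and $X_\theta=\langle x_\theta,q_\theta\rangle$ for his expected payment. The revenue is $\mathbb E[X_\theta]$.

These constraints are Bayesian incentive compatibility and interim individual rationality. A finite *menu* of offers, always understood to contain the null offer, yields a mechanism when each type is assigned a favorite offer.

**Definition 2 (Restrictions).** An offer is *deterministic* if $p\in\{0,1\}^\Omega$ and *subsidy-free* if $x\ge0$. It is *early* if $p$ does not depend on $\omega$, in which case we treat $p$ as a number. A mechanism has one of these properties if all its offers do.

**Definition 3 (Affiliation).** Distributions $(r_\theta)$ on an ordered set are *affiliated* if $r_{\theta'}(\omega)\,r_\theta(\omega')\le r_{\theta'}(\omega')\,r_\theta(\omega)$ whenever $\theta'<\theta$ and $\omega'<\omega$. An instance is affiliated if its beliefs are.

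**Definition 4 (Concave Prices and Cutoff Menus).** A *concave price* is a function $G(q)=\min_j\langle x_j,q\rangle$ given by finitely many lotteries $x_j\ge0$, with $\min\emptyset=\infty$. The bidder buys the item with his cheapest lottery if $G(q)\le v$. A *cutoff menu* consists of subsidy-free offers, each of which delivers the item exactly when $\omega$ is at most that offer's cutoff.

Both are deterministic. Ruling out subsidies does not remove the power of correlation, as this variant of an example of Albert et al. (2022) shows.

**Example 1.** Let $v_\theta=2^\theta$ for $\theta=1,\dots,n$. Type $\theta<n$ has probability $2^{-\theta}$, and type $n$ has probability $2^{1-n}$. A binary signal is high with probability $2^{\theta-n-1}$. The lottery that charges $2^{n+1}$ on the high signal and nothing otherwise extracts the full surplus $n+1$. The best ex-post incentive compatible and ex-post individually rational mechanism posts a price for each signal. It earns at most 1 from the high signal and at most 2 from the low one.

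In our constructions we give types positive weights rather than probabilities. Normalizing does not change ratios of revenues.

## 3. Concave Prices and Optimal Revenue

The following procedure turns a randomized menu into a concave price. It does not use the prior.

**Theorem 1 (Rounding to a Concave Price).** *Let $\{(p_j,x_j)\}$ be a finite menu of early, subsidy-free offers. Draw $t$ uniformly from $(0,1)$ and let*
$$G_t(q)=\min_{j:\,p_j>t}\frac{\langle x_j,q\rangle}{p_j-t}.$$
*Consider a bidder with any value $v>0$ and any belief $q$, and let $X$ be the expected payment of one of his favorite offers. Under the concave price $G_t/e$ he pays at least $X/e$ in expectation over $t$.*

*Proof.* For $r>0$ define
$$W(r)=\max_j\bigl(p_j-\langle x_j,q\rangle/r\bigr)\in[0,1].$$
If $t<W(r)$, a maximizer has $p_j-t>\langle x_j,q\rangle/r\ge0$, so $G_t(q)\le r$. Conversely, $G_t(q)\le r$ implies $t\le W(r)$. Therefore $\Pr[G_t(q)\le r]=W(r)$.

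The function $W$ is a maximum of finitely many affine functions of $1/r$. It is continuous, and $W'(r)=X(r)/r^2$ outside a finite set, where $X(r)$ is the expected payment of a maximizer. Let $p(r)$ be that maximizer's allocation, and let $p$ be the allocation of the bidder's favorite offer. Then
$$p(r)-X(r)/r\ge p-X/r,\qquad p-X/v\ge p(r)-X(r)/v.$$
Adding these shows that $X(r)\ge X$ for $r>v$. Hence, for every $B\ge v$,
$$\mathbb E\bigl[G_t(q)\,\mathbf 1\{G_t(q)\le B\}\bigr]\ \ge\ \int_v^B rW'(r)\,dr\ \ge\ X\ln(B/v).\tag{1}$$
The bidder buys at the price $G_t(q)/e$ exactly when $G_t(q)\le ev$. Take $B=ev$ and divide by $e$. □

Because the guarantee holds for every value and belief, it holds simultaneously for all distributions in any uncertainty set. For a known distribution it characterizes the optimal revenue up to a factor of $e$.

**Corollary 1.** *Let $R$ be the optimal revenue of early, subsidy-free mechanisms, and let*
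$$R_{\rm conc}=\sup_G\ \mathbb E\bigl[G(q_\theta)\,\mathbf 1\{G(q_\theta)\le v_\theta\}\bigr],$$
*where $G$ ranges over concave prices. Then $R_{\rm conc}\le R\le eR_{\rm conc}$. If moreover $q_\theta\le\Lambda q_{\theta'}$ for all types $\theta,\theta'$, then $R\le e(1+\ln\Lambda)R_0$, where $R_0$ is the best revenue from a posted price.*

*Proof.* Concave prices are early and subsidy-free, so the first claim follows from Theorem 1. Under the second hypothesis, the values $G(q_\theta)$ lie in some interval $[r,\Lambda r]$. The revenue of $G$ is then at most $r\Pr[v_\theta\ge r]+\int_r^{\Lambda r}\Pr[v_\theta>s]\,ds\le(1+\ln\Lambda)R_0$. □

The constant cannot be improved.

**Theorem 2 (Tightness).** *For every $\epsilon>0$ there is an instance in which no deterministic, early, subsidy-free mechanism earns more than $(1/e+\epsilon)R$.*

We prove this in the Appendix.

## 4. Unbounded Gains from Randomization

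### 4.1. Mechanisms with Subsidies

No type contributes more than $R_0$ to the expected surplus, so a posted price is always a $|\Theta|$-approximation. In the unrestricted model, deterministic mechanisms improve on this guarantee by at most a constant.

**Theorem 3 (Linear Gap).** *Let $L\ge1$ and $m\ge2$ be integers, and let $\epsilon>0$ be small. There is an affiliated instance with $2L+1$ signals and $2L(m+1)+1$ types in which an early mechanism earns at least $(m-1)/(2L)-\epsilon$ times the revenue of every mechanism whose allocation probabilities take at most $L$ positive values. In particular, with three signals, deterministic mechanisms can lose a factor of $(|\Theta|-5)/4-\epsilon$.*

The idea is that every useful lottery forces the seller to subsidize one low type. That type takes only one offer, so the seller pays the largest subsidy on the menu rather than the sum. Randomized allocation lets her separate groups of bidders and use a different lottery on each group for the cost of one subsidy.

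The construction works with an arbitrarily weak signal.

**Lemma 1.** *Let positions $z_\theta\in\mathbb R^M$ be coordinatewise nondecreasing in $\theta$, and let $\delta>0$. There is an affine map $Q$ such that the vectors $q_\theta=Q(z_\theta)$ are affiliated full-support beliefs on $\{0,\dots,M\}$ with $q_\theta(0)\ge1-\delta$. Moreover, the functions $z\mapsto\langle x,Q(z)\rangle$ are exactly the affine functions on $\mathbb R^M$.*

*Proof.* For small $\beta>0$ and $\omega\ge1$, let
$$Q(z)(\omega)=\beta+\beta^2\sum_{g\le\omega}\bigl(z(g)+\langle\mathbf 1,z\rangle\bigr),$$
and give signal 0 the remaining mass. The map $z\mapsto z+\langle\mathbf 1,z\rangle\mathbf 1$ is invertible. So $Q$ is a bijection onto the vectors with sum one, which gives the last claim.

For $1\le\omega<M$, the ratio $Q(z)(\omega+1)/Q(z)(\omega)$ equals $1+\beta(z(\omega+1)+\langle\mathbf 1,z\rangle)+O(\beta^2)$. For small $\beta$ it increases strictly between distinct consecutive positions. The ratio $Q(z)(1)/Q(z)(0)$ also increases, since its numerator rises and its denominator falls. □

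The *slope* of a lottery is the gradient of its affine function. Put $\eta=\delta\max_\theta v_\theta$. With the beliefs of Lemma 1, Definition 1 implies
$$X_\theta\le\langle x_{\theta'},q_\theta\rangle+\eta\ \text{ if }p_\theta(0)\le p_{\theta'}(0),\qquad X_\theta\le\eta\ \text{ if }p_\theta(0)=0,\tag{2}$$
and, for all $\theta,\theta'$,
$$X_\theta\le v_\theta+\min\{0,\langle x_{\theta'},q_\theta\rangle\}.\tag{3}$$
Below, $K$ is a large parameter and $\delta$ is chosen so that $\eta\le1/K$. Terms $o(1)$ vanish as $K\to\infty$, uniformly over mechanisms.

*Proof of Theorem 3.* Let $M=2L$, $n=Mm$ and $C=L(m+1)$, and let $\mathbf e_g$ be the unit vectors of $\mathbb R^M$. Apply Lemma 1 to the following types.

- Type 0 has value 1, position $-K^{n+1}\mathbf 1$ and weight $CK^{-n-1}$.
- Type $\tau=1,\dots,n$ is *ordinary* and belongs to group $g(\tau)=\lceil\tau/m\rceil$. He has value $K^\tau$, position $\sum_{i=1}^{\tau}K^i\mathbf e_{g(i)}$ and weight $K^{-\tau}$.
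- Type $n+g$, for $g=1,\dots,M$, has value $K^n+g$, position $z_{n+g-1}+K^{n+g}\mathbf e_g$ and weight $(C+1)K^{-n-g}$.

Call the types that are not ordinary *special*.

*A good mechanism.* For each $g$, offer the item with probability $g/M$ at the expected price
$$K^{(g-1)m+1/2}+(1/M-K^{-1/4})\,z(g).$$
For an ordinary type in group $g$ with value $v$, offer $g$ costs $v(1/M-K^{-1/4}+O(K^{-1/2}))$, which is less than $v/M$ for large $K$. His utility from it exceeds $(g-1)v/M$, so he prefers it to all earlier offers and to the null offer. Later offers cost more than $v$. The ordinary types therefore contribute $m-o(1)$.

The types $n+g$ make nonnegative expected payments, and type 0 contributes at least $-C/M=-(m+1)/2$. The revenue is at least $(m-1)/2-o(1)$.

*The upper bound.* Take a mechanism with at most $L$ positive allocation probabilities. Divide the ordinary types into classes according to $p_\tau(0)$. By (2), the class with $p_\tau(0)=0$ contributes at most $o(1)$. Let $S$ be the total contribution of the special types. By (3), $S\le o(1)$.

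Fix one of the other classes, of which there are at most $L$. Let $\theta$ be its lowest member, and let $s=s^+-s^-$ be the slope of $x_\theta$, split into positive and negative parts. All norms are $\ell_1$ norms. Since $X_\theta\le v_\theta$, every type $\tau$ satisfies
$$\langle x_\theta,q_\tau\rangle\le v_\theta+\langle s,z_\tau-z_\theta\rangle.\tag{4}$$
For $\tau$ in the class we have $0\le z_\tau-z_\theta\le z_\tau$, so (2) gives $X_\tau\le v_\theta+\langle s^+,z_\tau\rangle+\eta$. The class has weight at most $(1+o(1))/v_\theta$, and the weighted positions of all ordinary types sum to $m\mathbf 1+o(1)$. So the class contributes at most
$$1+m\|s^+\|+o(1)(1+\|s\|).$$

Multiplying the weight of a special type by his own value, by $v_\theta$ or by $\|z_\theta\|$ gives $o(1)$. Now apply (3) and (4). Up to errors of $o(1)(1+\|s\|)$, type 0 contributes at most $-C\langle\mathbf 1,s\rangle$, and type $n+g$ contributes at most $-(C+1)s^-(g)$. Hence
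$$S\le-C\|s^+\|-\|s^-\|+o(1)(1+\|s\|).$$
Because $C/L=m+1$, the contribution of the class plus $S/L$ is at most
$$1-\|s^+\|-\|s^-\|/L+o(1)(1+\|s\|)\le1+o(1).$$
Sum over the classes, using $S\le o(1)$ if there are fewer than $L$. The revenue is at most $L+o(1)$. □

Even the coarsest signal does not restore a constant factor.

**Theorem 4 (Binary Signals).** *For every $A>0$ there is an affiliated instance with two signals in which an early mechanism, with allocation probabilities in $\{0,1/2,1\}$, earns more than $A$ times the revenue of every deterministic mechanism.*

We defer the proof to the Appendix.

### 4.2. Allocation after the Signal

The other hypothesis of Theorem 1 is also needed.

**Theorem 5 (Gap without Subsidies).** *For every integer $N\ge1$ there is an instance with two signals and $N^3$ types in which a subsidy-free mechanism earns at least $N/192$ times the revenue of every deterministic subsidy-free mechanism.*

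*Proof.* List the pairs $(i,j)$ with $0\le i<N^2$ and $0\le j<N$ lexicographically as $\tau=1,\dots,N^3$. Type $\tau=(i,j)$ has value $2^\tau$ and weight $2^{-\tau}$. He assigns probability $(1+\xi_j)/3$ to the high signal, where $\xi_j=j/N$.

Offer $\tau$ delivers the item, under the belief $(1+\xi)/3$, with probability
$$\tfrac18\bigl(4+\xi^2-(\xi-\xi_j)^2+i/N^2\bigr).$$
This is affine in $\xi$ and lies in $[1/8,1]$ at $\xi=-1$ and $\xi=2$, so it defines an allocation. The offer charges $2^\tau/(16N^2)$ under both signals.

For type $\tau$, this offer delivers the item with probability at least $1/(8N^2)$ more than any earlier offer or the null offer. He therefore chooses offer $\tau$ or a later and more expensive one. The revenue is at least $N/16$.

A deterministic mechanism has at most three nonzero allocation vectors, and types with the zero vector pay nothing. Let $\theta$ be the lowest type receiving a given nonzero vector. Likelihood ratios are at most 2 and $x_\theta\ge0$. So every type $\tau$ receiving that vector pays at most $\langle x_\theta,q_\tau\rangle\le2v_\theta$. These types have total weight at most $2/v_\theta$. The revenue is thus at most 12. □

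## 5. Affiliated Signals

In Theorem 5, beliefs oscillate as the value rises. Affiliation prevents this, and it restores a constant factor for any number of signals.

**Theorem 6 (Rounding to a Cutoff Menu).** *For every affiliated instance and every subsidy-free mechanism, there is a random cutoff menu under which each type $\theta$ pays at least $X_\theta/42$ in expectation. Hence some cutoff menu earns at least $1/42$ of the optimal subsidy-free revenue.*

We prove this after two lemmas. Types with nearby beliefs value a signal-dependent allocation similarly, so they can be treated much as in Section 3. Types with distant beliefs can be separated by a cutoff. Write $d$ for total variation distance.

**Lemma 2.** *Let $(r,r')$ be affiliated, in that order, and suppose $r(\omega\ge c)>0$. Then*
$$\frac{r'(\omega\le c)}{r'(\omega\ge c)}\le e^{-d(r,r')}\,\frac{r(\omega\le c)}{r(\omega\ge c)}.$$

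*Proof.* Assume $d=d(r,r')>0$, and let $k$ be the first signal with $r'(k)>r(k)$. By affiliation, $r'\ge r$ on $H=\{\omega\ge k\}$. So
$$d=r'(H)-r(H)=r(H^c)-r'(H^c),$$
and $r'$ stochastically dominates $r$. Summing the affiliation inequalities also gives $r'(A)r(B)\le r(A)r'(B)$ whenever all of $A$ precedes all of $B$.

If $c<k$, take $A=\{\omega\le c\}$ and $B=H^c\setminus A$. This gives $r'(A)\le r(A)\,r'(H^c)/r(H^c)\le(1-d)r(A)$. If $c\ge k$, take $B=\{\omega\ge c\}$ and $A=H\setminus B$. This gives $r(B)\le r'(B)\,r(H)/r'(H)\le(1-d)r'(B)$. In each case dominance controls the other term of the ratio, and $1-d\le e^{-d}$. □

**Lemma 3.** *Let $(r_\theta)$ be affiliated, and let $[a_\theta,a_\theta+h_\theta]\subseteq[0,1]$ be intervals. Let $c_\theta$ be the least $c$ with $r_\theta(\omega\le c)\ge1-e^{-2}$. There is a random set $T$ of types with $\Pr[\theta\in T]=h_\theta/5$ such that every pair $\theta'<\theta$ in $T$ satisfies at least one of:*

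*(i) $a_\theta+d(r_{\theta'},r_\theta)\le a_{\theta'}+h_{\theta'}$;*

*(ii) $r_\theta(\omega\le c_{\theta'})\le e^{-2}$.*

*Proof.* Number the types consecutively and let $\ell_\theta=\sum_{i<\theta}d(r_i,r_{i+1})$. Draw $U$ uniformly from $[0,5)$. Put $\theta$ in $T$ if the grid $U+5\mathbb Z$ meets $[\ell_\theta+a_\theta,\ \ell_\theta+a_\theta+h_\theta]$. This happens with probability $h_\theta/5$.

Let $\theta'<\theta$ be in $T$. If their intervals contain the same grid point, then $\ell_\theta+a_\theta\le\ell_{\theta'}+a_{\theta'}+h_{\theta'}$. The triangle inequality gives (i).

Otherwise $\ell_\theta-\ell_{\theta'}\ge4$. Let $c=c_{\theta'}$, so that $r_{\theta'}(\omega\ge c)>e^{-2}$ by minimality. Applying Lemma 2 to each consecutive pair gives
$$r_\theta(\omega\le c)\le\frac{r_\theta(\omega\le c)}{r_\theta(\omega\ge c)}\le e^{-4}\,\frac{r_{\theta'}(\omega\le c)}{r_{\theta'}(\omega\ge c)}\le e^{-2}.\qquad\square$$

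*Proof of Theorem 6.* Only types with $X_\theta>0$ need attention. For them define
$$a_\theta=u_\theta/v_\theta,\qquad t_\theta=X_\theta/v_\theta,\qquad b_\theta=\langle p_\theta,q_\theta\rangle=a_\theta+t_\theta.$$
Since $p_{\theta'}$ takes values in $[0,1]$, incentive compatibility gives
$$\langle x_{\theta'},q_\theta\rangle\ge v_\theta\bigl(b_{\theta'}-d(q_{\theta'},q_\theta)-a_\theta\bigr).\tag{5}$$
Apply Lemma 3 with $r_\theta=q_\theta$ and $h_\theta=t_\theta/2$. For each $\theta\in T$, create an offer with cutoff $c_\theta$ and lottery
$$y_\theta=0.24\,\bigl(2x_\theta/t_\theta+v_\theta\mathbf 1\bigr).$$

Fix $\theta\in T$. His own offer costs him $0.72v_\theta$, so its utility is at least $(0.28-e^{-2})v_\theta>e^{-2}v_\theta$. He therefore chooses neither the null offer nor the offer of a type $\theta'<\theta$ satisfying (ii).

Every remaining offer costs him at least $0.24v_\theta$. If $\theta'\ge\theta$, the constant term of $y_{\theta'}$ ensures this. If $\theta'<\theta$ satisfies (i), then (5) gives $\langle x_{\theta'},q_\theta\rangle\ge v_\theta t_{\theta'}/2$, and the first term ensures it.

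Types outside $T$ pay at least zero. So $\theta$ pays at least $0.24v_\theta\cdot t_\theta/10\ge X_\theta/42$ in expectation. □

## 6. Auctions with Many Bidders

In this section an *auction* sells at most one item and is Bayesian incentive compatible, interim individually rational and subsidy-free.

### 6.1. Affiliated Bidders

Let each bidder's type be his value $v_i$, and let $Y_i$ be the highest rival value. Assume that the conditional distributions of $Y_i$ given $v_i$ are affiliated. This holds for two affiliated bidders, and for any number of symmetric affiliated bidders (Milgrom and Weber 1982).

**Definition 5 (Second-Price Auction with Tickets).** A *ticket* consists of a cap $c$ and a nonnegative fee that may depend on the rivals' reports. Its worth to a bidder with value $v$ is $\mathbb E[(v-Y_i)^+\mathbf 1\{Y_i\le c\}\mid v_i=v]$. Each bidder has a finite list of tickets. He reports a value and is assigned the ticket that maximizes worth minus expected fee for that value, or none if the maximum is negative. A ticket holder pays the fee. He wins, at the additional price $Y_i$, if his report exceeds $Y_i$ and $Y_i\le c$.

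This auction is deterministic and feasible. It is incentive compatible because no report obtains more from a ticket than its worth.

**Theorem 7.** *Take any auction in which the probability that bidder $i$ wins depends only on $v_i$ and $Y_i$. Its payments may depend on all reports. Then either the ordinary second-price auction or a second-price auction with tickets earns at least $1/104$ of its revenue.*

With two bidders, the condition on winning probabilities holds automatically.

*Proof.* Fix a bidder, and let his signal be the vector of rival values. For a type $\theta$, let $E_\theta$ be the event $Y\le v_\theta/4$, and define
$$V_\theta=v_\theta\,q_\theta(E_\theta),\qquad D_\theta=v_\theta\,\mathbb E[p_\theta\mathbf 1\{Y>v_\theta/4\}\mid\theta].$$
Call $\theta$ *active* if $X_\theta>6D_\theta$. When $Y_i>v_i/4$, the second-highest value is at least $v_i/4$. Since at most one item is sold, the inactive types of all bidders together pay at most 24 times the second-price revenue.

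An active type has $V_\theta\ge X_\theta-D_\theta>0$ by individual rationality. Let $r_\theta$ be the distribution of $Y$ given $\theta$ and $E_\theta$. These distributions are affiliated, because we condition on initial segments that grow with $\theta$. Put
$$a_\theta=u_\theta/V_\theta,\qquad t_\theta=X_\theta/V_\theta,\qquad b_\theta=\langle p_\theta,r_\theta\rangle.$$
Then $b_\theta-a_\theta=(X_\theta-D_\theta)/V_\theta\ge5t_\theta/6$. Counting only the deviator's gains on $E_\theta$, incentive compatibility gives
$$\langle x_{\theta'},q_\theta\rangle\ge V_\theta\bigl(b_{\theta'}-d(r_{\theta'},r_\theta)-a_\theta\bigr).\tag{6}$$

Apply Lemma 3 to the active types with $h_\theta=t_\theta/2$. For each $\theta\in T$, create a ticket with cap $c_\theta$ and fee
$$\tfrac18\bigl(3x_\theta/t_\theta+v_\theta\mathbf 1_{E_\theta}\bigr).$$
Note that $c_\theta\le v_\theta/4$.

Fix $\theta\in T$. His own ticket is worth at least $\frac34(1-e^{-2})V_\theta$ and costs $V_\theta/2$, which leaves him more than $e^{-2}V_\theta$. The ticket of a type $\theta'<\theta$ satisfying (ii) is worth at most $e^{-2}V_\theta$, because $c_{\theta'}\le v_\theta/4$. So he takes one of the remaining tickets.

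Each of these costs him at least $V_\theta/8$. If $\theta'\ge\theta$, this follows from $E_{\theta'}\supseteq E_\theta$. If $\theta'<\theta$ satisfies (i), it follows from (6), which gives $\langle x_{\theta'},q_\theta\rangle\ge V_\theta t_{\theta'}/3$.

Each active type therefore pays at least $(V_\theta/8)(t_\theta/10)=X_\theta/80$ in expectation. Do this for every bidder and fix the best realization of the ticket lists. The original revenue is at most 80 times the resulting revenue plus 24 times the second-price revenue. □

### 6.2. Independent Bidders with Contingent Payments

Now let bidder $i$ have a type $\theta_i$ and his own signal $\omega_i$, with an arbitrary joint distribution. The pairs $(\theta_i,\omega_i)$ are independent across bidders, and the winner must be chosen before any signal is observed.

**Theorem 8.** *If such an auction earns $R$, then offering concave prices to the bidders one at a time, in any fixed order, can earn at least $(e-1)R/e^2$.*

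*Proof.* Let $c=(e-1)R/e^2$ and $\kappa=e/(e-1)$. Averaging over the other bidders gives each bidder an early, subsidy-free menu. Form $G_t$ from it as in Theorem 1, and offer the concave price $c+G_t/e$. Call the part of a payment above $c$ the *excess*.

Consider a type with value $v$, original winning probability $p$ and original payment $X\le vp$. If $c/v\le1/\kappa$, apply (1) with $B=e(v-c)$. His expected excess, when he is offered the item, is at least
$$\frac Xe\bigl(1+\ln(1-c/v)\bigr)\ge\frac Xe(1-\kappa c/v)\ge\frac{X-\kappa cp}{e}.$$
The first inequality is concavity of the logarithm. If $c/v>1/\kappa$, the last expression is nonpositive, so the bound still holds.

Choose the best $t$ for each bidder. The expected excesses then sum to at least $(R-\kappa c)/e=c$. Let $\alpha$ be the probability of a sale. Each bidder is reached with probability at least $1-\alpha$, independently of his type. The revenue is at least $c\alpha+(1-\alpha)c=c$. □

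## 7. Conclusion

Determinism survives at both classical extremes of correlation, but between them it can cost almost all of the revenue. We found two causes: subsidies, and allocations that exploit beliefs oscillating with the valuation. When both are excluded, simple deterministic mechanisms are within a constant of optimal for any number of types and signals and any range of values.

Several questions remain. We have not optimized the constants in Theorems 6–8. The instances in Theorem 2 use many signals, and we do not know the best constant for a binary signal. We also do not know whether deterministic auctions approximate the subsidy-free optimum for many affiliated bidders when the allocation may depend on all rival bids.

## Appendix. Additional Proofs

### Additional Proof for Section 3

*Proof of Theorem 2.* Let $N\ge2$, $K=N^3$, $\Omega=\{1,\dots,N\}$ and $H_N=\sum_{t\le N}1/t$. The types are the integer pairs $0\le a<b\le N$, and $b-a$ is the *length* of the type. Define
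$$y_{a,b}(\omega)=(\min\{\omega,b\}-a)^+\,K^{(\omega-b)^+}.$$
Type $(a,b)$ has value $v=1/\|y_{a,b}\|_1$, belief $v\,y_{a,b}$ and weight $(b-a)^{-2}/v$. If he pays the lottery $x$, he contributes $\langle x,y_{a,b}\rangle/(b-a)^2$.

*A good mechanism.* Let offer $j$ deliver the item with probability $j/N$, and charge $1/N$ if $\omega=j$ and nothing otherwise. It gives type $(a,b)$ utility $v(j-y_{a,b}(j))/N$. Since $y_{a,b}(j)\ge j-a$, this is at most $va/N$, with equality at $j=b$. Assigning him offer $b$ gives
$$R\ge\sum_{t=1}^N\frac{N-t+1}{Nt}\ge H_N-1.$$

*The upper bound.* Take a deterministic, early, subsidy-free mechanism that serves some type. Let $g(a,b)$ be the minimum of $\langle x,y_{a,b}\rangle$ over the lotteries of served types. A served type has $g\le1$ and contributes $g/(b-a)^2$. Other types contribute nothing.

The following inequalities hold coordinatewise for the vectors $y$, and therefore for $g$:

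- (P1) $g(a,b+1)\le g(a,b)$.
- (P2) $g(a',b)\le\frac{b-a'}{b-a}\,g(a,b)$ for $a\le a'<b$.
- (P3) $g(a',b')\le(N/K)\,g(a,b)$ for $a'\ge b$.

Let $s$ be the least $b$ among types with $g(a,b)\le1$. By (P3), types with $a\ge s$ contribute at most $N^3/K=1$ in total. All other types with $g\le1$ satisfy $a<s\le b$, and we call them *central*.

Let $k_t\in[0,t]$ be the largest value of $s-a$ among central types of length $t$, or 0 if there are none. For $\lambda\in(0,1)$, let $n_t(\lambda)$ count the central types of length $t$ with $g>\lambda$. Clearly $n_t(\lambda)\le k_t$. With $t'=\lceil t/\lambda\rceil$, we claim that also
$$n_t(\lambda)\le k_t-k_{t'}+t'-t.\tag{7}$$

This is immediate if $k_{t'}=0$. Otherwise put $b^*=s-k_{t'}+t'$ and $a^*=b^*-t$. By (P2), $g(a^*,b^*)\le t/t'\le\lambda$. By (P1) and (P2), the same bound holds for every type of length $t$ with $a\ge a^*$. Also $a^*\ge s-k_t$, because either $a^*\ge s$ or $(a^*,b^*)$ is central. The counted types have $s-k_t\le a<a^*$, which proves (7).

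Put $\kappa_t=1-k_t/t\in[0,1]$. Use $n_t\le k_t$ for $\lambda\le1/e$, and (7) for larger $\lambda$. The central types contribute at most
$$\sum_{t=1}^N\frac1{t^2}\int_0^1n_t(\lambda)\,d\lambda\ \le\ \frac{H_N}{e}-\sum_{t=1}^N\frac{\kappa_t}{t}+\sum_{t=1}^N\frac1{t^2}\int_{1/e}^1t'\kappa_{t'}\,d\lambda.$$

We have $t'=j+1$ exactly when $t/(j+1)\le\lambda<t/j$. This interval has length $t/(j(j+1))$, and it meets $(1/e,1)$ only if $j/e<t\le j$. So the coefficient of $\kappa_{j+1}$ in the last sum is zero for $j\ge eN$, and is always at most
$$\frac1j\sum_{j/e<t\le j}\frac1t\le\frac1j+\frac{e}{j^2}.$$
For $j<N$, the middle sum cancels this up to $O(j^{-2})$. The terms with $N\le j<eN$ add up to $O(1)$. The mechanism therefore earns at most $H_N/e+O(1)$. Letting $N\to\infty$ completes the proof. □

### Additional Proof for Section 4

*Proof of Theorem 4.* Fix $m$, and let $C=2^{m+1}$ and $n=m+C$. Apply Lemma 1 with $M=1$ to the following types.

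- Type $-1$ has value $K^{-2}$, position $-K^{n+1}$ and weight $CK^{-n-1}$.
- Type 0 has value $K^{-1}$, position 0 and weight 1.
- Type $\tau=1,\dots,n$ has position $z_\tau=K^\tau$, value $\rho_\tau z_\tau$ and weight $1/v_\tau$. The *low* types $1\le\tau\le m$ have $\rho_\tau=2^{-\tau}$. The remaining $C$ *high* types have $\rho_\tau=1$.

*A good mechanism.* Let $\gamma=1-\ln2/\ln K\in(0,1)$, so that low types have $v_\tau=z_\tau^\gamma$. For each low type, offer the item with probability $1/2$ at the price given by the tangent to $z^\gamma/2$ at $z_\tau$. Also offer the item with certainty at the price $z/2$. All these prices have nonnegative intercepts and slopes in $[0,1/2]$.

By concavity and $\rho_\tau\le1/2$, a low type gets utility at most zero from every offer, and exactly zero from his own. A high type gets half his value from the certain offer and no more from any other. Assign these offers accordingly, and give types $-1$ and 0 their favorites. Low types contribute $m/2$ and high types contribute $C/2$. Type 0 contributes at least 0, and type $-1$ at least $-C/2$. The revenue is at least $m/2$.

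*The upper bound.* Take a deterministic mechanism. Let $\sigma=(-X_{-1})^+/K^{n+1}$ and $\nu=(-X_0)^+$. Types $-1$ and 0 together contribute at most $-C\sigma-\nu+o(1)$.

Call $\tau\ge1$ a *buyer* if $p_\tau(0)=1$. By (2), the other types $\tau\ge1$ contribute at most $o(1)$, so assume there is a buyer. The first buyer $\theta$ contributes at most 1. If his lottery has slope $s$, then (3) for type $-1$ gives
$$-\sigma K^{n+1}\le K^{-2}+v_\theta-s(K^{n+1}+z_\theta).$$
Thus $s\le\sigma+o(1)$, and (2) gives
$$X_\tau/z_\tau\le\sigma+o(1)\quad\text{for all }\tau>\theta.\tag{8}$$
If no low type is a buyer, the revenue is at most $1+C\sigma-C\sigma+o(1)$.

Otherwise let $\theta'$ be the last low buyer, and put $\rho=\rho_{\theta'}$. By (3) for type 0, his lottery has slope at most $\rho+(\nu+1)/K$. By (2) and (8), the high types contribute at most
$$C\min\{\sigma,\rho\}+C\nu/K+o(1).$$
Since $\sum_{\tau=1}^{\theta'}2^\tau\le2/\rho\le C$, the low buyers after $\theta$ contribute at most $2\sigma/\rho+o(1)$. For $K\ge C$, the revenue is therefore at most
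$$1+2\sigma/\rho-C(\sigma-\rho)^++o(1)\le3+o(1).$$
Take $m>6A$ and then $K$ large. □
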